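\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\fH}{\mathfrak H}
\newcommand{\bX}{\mathbf X}
\newcommand{\bt}{\mathbf t}
\newcommand{\bb}{\mathbf b}

\title{Fluctuations of Power Variations for Slow/Fast Systems with
Multiplicative Noise and Wiener or Hermite Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
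We consider a one-dimensional slow variable driven multiplicatively by a
function $G$ of a fast fractional Ornstein--Uhlenbeck process. Its
homogenized limit is driven by a Wiener or a Hermite process. We expand the
subsampled power variations of the slow variable into a mixed normal term,
finitely many integrals against Hermite processes, and a drift term. The
expansion holds for every subsampling step that is small compared with the
slow scale and large compared with the fast one.

For the quadratic variation, this extends the non-central limit theorem of
Alonso-Martin from additive noise and a single Hermite polynomial to
multiplicative noise and every square-integrable $G$. We also prove the
central limit theorem left open in that work. When the homogenized limit is a
diffusion and the Hurst parameter is at least $1/2$, our subsampling condition
for it is necessary and sufficient. Outside this condition the estimator can
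have Rosenblatt fluctuations. The main tool is a martingale decomposition of
arbitrary functionals of one sampling interval, uniform in the scale
separation.
\end{abstract}
\tableofcontents

\section{Introduction}
This article concerns the fluctuations of the statistic
\begin{equation}\label{eq:QV}
C_{\eps,\delta}=N^{2H'-1}\sum_{k=0}^{N-1}
\bigl(x^\eps_{(k+1)\delta}-x^\eps_{k\delta}\bigr)^2,\qquad \delta=1/N,
\end{equation}
and of its non-quadratic analogues, for data generated by
\begin{equation}\label{eq:system}
\begin{cases}
\dot x^\eps_t=\eps^{H'-1}\varphi(x^\eps_t)G(Y^\eps_t)+b(x^\eps_t,Y^\eps_t),
\qquad x^\eps_0=x_0\in\R,\\
dY^\eps_t=-\eps^{-1}Y^\eps_t\,dt+\sigma\eps^{-H}dB^H_t .
\end{cases}
\end{equation}
The process $B^H$ is a fractional Brownian motion, $Y^\eps$ is stationary with
marginal $\gamma=\mathcal N(0,1)$, and $G=\sum_{q\ge m}c_qH_q\in L^2(\gamma)$
has Hermite rank $m\ge1$. Put $D=2-2H$. There are two regimes:
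\begin{itemize}
\item the \emph{Hermite regime} $mD<1$, where $H'=1-mD/2$;
\item the \emph{Wiener regime} $mD>1$ or $H=1/2$, where $H'=1/2$.
\end{itemize}
The driver $X^\eps_t=\eps^{H'-1}\int_0^tG(Y^\eps_v)dv$ converges to a multiple
$X$ of a Hermite process of order $m$ in the first regime, and of a Wiener
process in the second \cite{Ta,BM,CNN}. Write $C=\E X_1^2$. The effective
equation is
$d\bar x=\varphi(\bar x)\circ dX+\bar b(\bar x)dt$, with
$\bar b(x)=\int b(x,y)\gamma(dy)$; see \cite{GL}. We call
$\varphi\equiv1$, $b\equiv0$ the \emph{additive case}.

Estimators designed for an effective equation must be applied to subsampled
data, as shown in \cite{PS} for diffusions and in \cite{ABP} for linear $G$.
The starting point of this article is the work of Alonso-Martin \cite{AM}. For
$\varphi\equiv1$ and $G=c_mH_m$, he proves that $C_{\eps,\delta}$ is
consistent when $\eps\ll\delta\ll1$. For the same $G$ in the additive case, his
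Theorem~6.1 shows that $\delta^{-D}(C_{\eps,\delta}-C)$ converges in $L^2$ to a
Rosenblatt variable if
\begin{equation}\label{eq:AM}
mD<1,\qquad H>3/4,\qquad \delta=\eps^\alpha,\qquad
0<\alpha<\frac{1-mD}{1-(m-1)D}.
\end{equation}
This matches the behaviour for exact Hermite data \cite{TV,CTV}. The central
limit theorem is announced in \cite{AM} as work in progress.

Write
$\cE=C_{\eps,\delta}-C\int_0^1\varphi(x^\eps_t)^2dt$ for the estimation error.
We prove the following for the nonlinear system \eqref{eq:system}.
\begin{enumerate}
\item Consistency holds for every $G\in L^2(\gamma)$
(Theorem~\ref{thm:cons}).
\item Power variations of any order $p>1$ have a fluctuation expansion
whenever $G\in L^{2p}(\gamma)$ and $\eps\ll\delta\ll1$
(Theorem~\ref{thm:main}).
\item The non-central limit theorem holds for every $G\in L^2(\gamma)$, with
an integral against a Rosenblatt process as limit (Theorem~\ref{thm:her}).
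This is the integrability needed for the homogenization theorem itself. For
$G=c_mH_m$ our subsampling condition is \eqref{eq:AM}. For $H\le3/4$ we obtain
a central limit theorem.
\item In the Wiener regime with $G\in L^4(\gamma)$, $\sqrt N\,\cE$ is
asymptotically mixed normal under an explicit condition, which is necessary
when $H\ge1/2$ (Theorem~\ref{thm:wie}). Besides the bias, the obstruction is
an integral against a Hermite process, whose size does not depend on $\delta$.
This term cancels in the estimator of $H'$ (Corollary~\ref{cor:H}).
\end{enumerate}
As in the consistency and fluctuation results of \cite{AM}, we leave out the
borderline $mD=1$, $H>1/2$. In item 3 we take $b\equiv0$ if $m=1$.

The closest results for general $G$ concern unweighted quadratic statistics of
sequences. Clausel, Roueff, Taqqu and Tudor \cite{CRTT,CRT} discovered that
higher Hermite coefficients can change the limit of a wavelet scalogram, and
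gave conditions under which they do not. Zhang, Lahiri and Nordman \cite{ZLN}
computed the bias and variance of block variance estimators for $mD<1$, under
a condition implying $G\in L^4(\gamma)$. The order of our bias in the Hermite
regime is the one they found. Weighted variations of exact data are studied in
\cite{JP} for semimartingales, in \cite{NNT} for fractional Brownian motion,
and, in a modified form, in \cite{ALT} for Hermite processes.

The analysis in \cite{AM} rests on the product formula, which is not available
for non-quadratic statistics. We show instead that \emph{every}
square-integrable functional of one sampling interval is the sum of finitely
many Hermite polynomials of an increment of $B^H$, a martingale difference and
a negligible term, with bounds uniform in $\eps/\delta$. The martingale
approximation is Hannan's \cite{Ha}, and the idea of first removing finitely
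many long-memory terms goes back to Ho and Hsing \cite{HH}. Correlation bounds
between long blocks appear in \cite{BT,BW}; Lemma~\ref{lem:kernel} is a
rank-one refinement of such a bound. The freezing of weights and the use of
parity follow the usual pattern for weighted variations \cite{JP,NNT}.

\subsection{Organization of the article and Notation}
Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:cons}
proves consistency. Section~\ref{sec:dec} contains the decomposition,
Section~\ref{sec:dist} the limit theorems, and Section~\ref{sec:app} their
application to the self-similarity index. Technical proofs are in the
appendices.

Throughout, $\varphi\in C_b^2(\R)$ and $\inf\varphi>0$. The function $b$ is
bounded, Borel, and Lipschitz in $x$ uniformly in $y$. If $H<1/2$ we assume
that $G$ is not linear, so that $C>0$ in all cases. Limits are taken along
sequences with
\[
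\delta=1/N\to0,\qquad h:=\eps/\delta\to0 .
\]
We write $\|\cdot\|_s$ for $L^s$ norms and $\Rightarrow$ for convergence in
law. The constant $K$ may change from line to line and never depends on
$\eps$, $\delta$ or $h$. The relation $A\asymp B$ means
$K^{-1}B\le A\le KB$. A sum $\sum_k$ runs over $0\le k<N$.

Fix $\bt=(t_1,\dots,t_J)$ with $0<t_1<\dots<t_J=1$. For $f:\R^J\to\R$ put
\[
V(f)=\delta\sum_k f\Bigl(\delta^{-H'}
\bigl(x^\eps_{(k+t_j)\delta}-x^\eps_{k\delta}\bigr)_{j\le J}\Bigr),
\qquad \bX=(X_{t_j})_{j\le J}.
\]
We say that $f$ has degree $p$ if $f(az)=a^pf(z)$ for $a>0$. For $J=1$, the
choice $f(z)=|z|^p$ gives the power variation, and $V(z^2)=C_{\eps,\delta}$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Analysis on the Wiener space}
We refer to \cite{NP} for the facts in this subsection. Let $W$ be a two-sided
Wiener process with multiple integrals $I_q$, normalized so that
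$I_q(y^{\otimes q})=H_q(I_1(y))$ when $\|y\|=1$. Let $\cF_t$ and $\cF_{0,1}$
be generated by the increments of $W$ on $(-\infty,t]$ and on $[0,1]$.
Conditioning on $\cF_t$ restricts the kernel of $I_q$ to $(-\infty,t]^q$. Put
\[
\cP_j=\E[\,\cdot\,|\cF_{j+1}]-\E[\,\cdot\,|\cF_j],
\]
and let $\vartheta$ be the unit time shift of the increments of $W$. If
$\fH\subset L^2(\R)$ is a closed subspace, a square-integrable function of
$I_1(\fH)$ has its $q$-th chaos kernel in $\fH^{\otimes q}$. On a fixed chaos
all $L^s$ norms with $1<s<\infty$ are equivalent.

For a functional $F=F(W)$, its copy on the $k$-th sampling interval is
\[
F_k=F\bigl(\delta^{-1/2}(W_{(k+\cdot)\delta}-W_{k\delta})\bigr).
\]
Jointly over all $F$, the sequence $(F_k)$ has the law of the stationary
ergodic sequence $(F\circ\vartheta^k)$.

\subsection{The fast component}
We take
$B^H_t=\tilde c\int((t-v)_+^{H-1/2}-(-v)_+^{H-1/2})dW_v$ with
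$\E(B_1^H)^2=1$, and $\sigma^2=2/\Gamma(2H+1)$. Then $Y^h_t=I_1(y^h_t)$, where
$y^h_t(v)=h^{-1/2}g((t-v)/h)$, $g$ vanishes on $(-\infty,0]$, and
\begin{equation}\label{eq:g}
g(v)=\sigma\tilde c\Bigl(v^{H-1/2}-\int_0^ve^{-(v-z)}z^{H-1/2}dz\Bigr),
\qquad v>0.
\end{equation}
By \cite{CKM}, $\rho(v)=\E Y^1_0Y^1_v$ has spectral density proportional to
$|\lambda|^{1-2H}/(1+\lambda^2)$, and for $H\ne1/2$
\[
\rho(v)\sim\rho_\infty(v):=\kappa|v|^{-D}\quad(|v|\to\infty),
\qquad\kappa=\sigma^2H(2H-1).
\]
For $H=1/2$, $\rho(v)=e^{-|v|}$. For $H\ge1/2$ we have $g\ge0$ and $\rho>0$.

\subsection{Hermite processes}
Let $H>1/2$ and $g_0(v)=\tilde c(H-\frac12)v_+^{H-3/2}$. For $qD<1$,
\[
Z^{(q)}_t=I_q\Bigl(\int_0^tg_0(v-\cdot)^{\otimes q}dv\Bigr)
\]
is a multiple of the Hermite process of order $q$. Its paths are H\"older of
every order below $1-qD/2$. We have $Z^{(1)}=B^H$, and $Z^{(2)}$ is a
Rosenblatt process. Put $\zeta^{(q)}=H_q(B^H_1)$ and
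$\rho_B(k)=\E B_1^H(B^H_{k+1}-B^H_k)\asymp(1+|k|)^{-D}$. Then
\begin{equation}\label{eq:zeta}
\Bigl\|\sum_{k=0}^{n-1}\zeta^{(q)}_k\Bigr\|_2^2\asymp
\begin{cases}n^{2-qD},&qD<1,\\ n\log(n+1),&qD=1,\end{cases}
\end{equation}
and, for $qD<1$,
\begin{equation}\label{eq:zetalim}
\delta^{1-qD/2}\sum_{0\le k<Nt}\zeta_k^{(q)}\longrightarrow Z^{(q)}_t
\quad\text{in }L^2.
\end{equation}
The last fact is classical; see \cite{NNT}. Indeed, the kernel on the left is
obtained by averaging $g_0(v-\cdot)$ over the sampling interval containing
$v$. The averages of $|v-v'|^{-D}$ which then appear in the inner products are
at most $K|v-v'|^{-D}$, so dominated convergence applies. In particular,
$(Z^{(q)}_t)_{t\in[0,1]}$ is a function of $(B^H_t)_{t\in[0,1]}$.

\subsection{The driver}
Let $\hat W,\tilde W$ be Wiener processes such that $W,\hat W,\tilde W$ are
independent. Put $R_0=\sum_qq!c_q^2\rho^q$. We realize $X$ as follows:
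\begin{align*}
X&=c_m\sigma^mZ^{(m)},& C&=\frac{2\,m!\,c_m^2\kappa^m}{(1-mD)(2-mD)}
&&\text{(Hermite regime)},\\
X&=\sqrt C\,\hat W,& C&=\int_\R R_0(v)\,dv&&\text{(Wiener regime)}.
\end{align*}
In the Wiener regime, $X^\eps\Rightarrow X$ in finite-dimensional
distributions, and in $C[0,1]$ if $G\in L^s(\gamma)$ for some $s>2$
\cite[Theorem~1.1]{CNN}.

Set $\xi=(X^h_{t_j})_{j\le J}$. By scaling,
$\xi_k=\delta^{-H'}(X^\eps_{(k+t_j)\delta}-X^\eps_{k\delta})_{j\le J}$. We
compare $\xi$ with
\[
\xi^*=\bX\quad\text{(Hermite regime)},\qquad
\xi^*=\E[\xi|\cF_{0,1}]\quad\text{(Wiener regime)}.
\]
In the Wiener regime the $\xi^*_k$ are independent.

Let $m'=\inf\{q>m:c_q\ne0\}$, with $\rho^{m'}:=0$ if $m'=\infty$. The bias is
measured by
\[
\tau=h^{1-mD}\Bigl(1+\int_0^{1/h}\rho^{m'}\Bigr)\ \text{(Hermite)},\qquad
\tau=\int_0^\infty(1\wedge hv)|\rho(v)|^mdv\ \text{(Wiener)}.
\]
Thus $K^{-1}h^\theta\le\tau\le Kh^\theta(1+|\log h|)$, where
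\[
\theta=(1-mD)\wedge(m'-m)D\ \text{(Hermite)},\qquad
\theta=1\wedge(mD-1)\ \text{(Wiener)},
\]
except that $\theta=1$ when $H=1/2$.

\begin{lemma}\label{lem:driver}
Let $G\in L^s(\gamma)$ with $s\ge2$.
\begin{enumerate}
\item[(a)] $\|X^h_t-X^h_{t'}\|_s\le K\|G\|_s|t-t'|^{H'}$. The variables
$|\xi|^s$ and $|\xi^*|^s$, $h\in(0,1]$, are uniformly integrable.
\item[(b)] $\|\xi-\xi^*\|_s\to0$. In the Hermite regime
$\|\xi-\xi^*\|_2^2\le K\tau$.
\item[(c)] $|\E(X^h_1)^2-C|\le K\tau$. We have $|\E(X^h_1)^2-C|\asymp\tau$ as
$h\to0$ in the Wiener regime with $H\ge1/2$. The same is true in the Hermite
regime if $m'D\le1$ or if $\int_\R(R_0-m!c_m^2\rho_\infty^m)\ne0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:driver}. In the Hermite regime $2H'>1$, so
(a), (b) and Kolmogorov's criterion give $X^\eps\to X$ in probability in
$C[0,1]$.

\subsection{The slow component}
Let $\psi'=\varphi(\psi)$ with $\psi(0)=x_0$. Put
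$\beta(u,y)=b(\psi(u),y)/\varphi(\psi(u))$ and
$\bar\beta(u)=\int\beta(u,y)\gamma(dy)$. These functions are bounded and
Lipschitz in $u$. We have $x^\eps=\psi(u^\eps)$, where
\begin{equation}\label{eq:u}
u^\eps_t=X^\eps_t+\int_0^t\beta(u^\eps_v,Y^\eps_v)dv,\qquad
\|u^\eps_t-u^\eps_{t'}\|_2\le K|t-t'|^{H'}\quad(t,t'\in[0,1]).
\end{equation}
Let $\mathcal S$ be the continuous map on $C[0,1]$ which sends $X$ to the
solution of $u_t=X_t+\int_0^t\bar\beta(u_v)dv$. Then $\bar x=\psi(\bar u)$
with $\bar u=\mathcal S(X)$. Put
$\bb_k=(\delta^{-1}\int_{k\delta}^{(k+t_j)\delta}
\beta(u^\eps_v,Y^\eps_v)dv)_{j\le J}$.

\begin{lemma}\label{lem:avg}
We have $\max_k\|\bb_k-\bar\beta(u^\eps_{k\delta})\bt\|_2\to0$ and
$\E\sup_{t\le1}|u^\eps_t-\mathcal S(X^\eps)_t|\to0$.
\end{lemma}
This is proved in Appendix~\ref{app:tech}.

The derivatives $\psi',\psi'',\psi'''$ are bounded and $\inf\psi'>0$. By
Taylor's formula, the argument of $f$ in the $k$-th term of $V(f)$ is
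$\varphi(x^\eps_{k\delta})(\xi_k+\eta_k)$, where, with products taken
coordinatewise,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\xi_k+\eta_k=z_k(1+\chi_k),\qquad z_k=\xi_k+\delta^{1-H'}\bb_k,\\
|\chi_k|\le K(1\wedge\delta^{H'}|z_k|),\qquad
\chi_k=\tfrac12\varphi'(x^\eps_{k\delta})\delta^{H'}z_k
+O(\delta^{2H'}|z_k|^2).
\end{gathered}
\end{equation}
Since $H'\ge1/2$, it follows that
\begin{equation}\label{eq:eta}
|\eta_k|\le K(1+|\xi_k|),\qquad |\eta_k|\le K\delta^{1-H'}(1+|\xi_k|)^2 .
\end{equation}

\section{Consistency under subsampling}\label{sec:cons}
Consistency needs no expansion of the estimator, since $\xi$ may be replaced
by $\xi^*$.

\begin{theorem}\label{thm:cons}
Let $G\in L^s(\gamma)$ with $s\ge2$, and let $f$ be continuous of degree
$p\in(0,s]$. Then
\[
V(f)-\E f(\bX)\int_0^1\varphi(x^\eps_t)^pdt\longrightarrow0
\quad\text{in }L^{s/p}.
\]
In particular $\cE\to0$ in $L^1$ for every $G\in L^2(\gamma)$, and in $L^2$
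for every $G\in L^4(\gamma)$.
\end{theorem}

From now on, \emph{weights} are variables $w_k=\omega(u^\eps_{k\delta})$ with
$\omega$ bounded and Lipschitz. Note that $w_k$ is
$\cF_{k\delta}$-measurable. To \emph{freeze} the weights at level $M$ is to
replace $w_k$, on each cell $\{k:(i-1)N/M\le k<iN/M\}$, $1\le i\le M$, by its
first value in that cell.

\begin{lemma}\label{lem:lln}
Let $G\in L^s(\gamma)$ with $s\ge2$, and let $\Phi$ be continuous with
$|\Phi(z)|\le K(1+|z|^s)$. Then
$\delta\sum_kw_k\Phi(\xi_k)-\E\Phi(\bX)\int_0^1\omega(u^\eps_t)dt\to0$ in
$L^1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:driver}, $\Phi(\xi^*)$ is uniformly integrable,
$\|\Phi(\xi)-\Phi(\xi^*)\|_1\to0$ and $\E\Phi(\xi^*)\to\E\Phi(\bX)$. So we may
replace $\xi$ by $\xi^*$. For fixed $M$, the average of $\Phi(\xi^*_k)$ over
each cell tends to $\E\Phi(\bX)$ in $L^1$. This is the ergodic theorem in the
Hermite regime, and the law of large numbers for uniformly integrable
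independent arrays in the Wiener regime. By \eqref{eq:u}, freezing costs at
most $KAM^{-H'}+K\E[|\Phi(\xi^*)|;|\Phi(\xi^*)|>A]$ for any $A\ge1$. Let
$M\to\infty$ and then $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
With $\omega=\varphi(\psi)^p$ we have $V(f)=\delta\sum_kw_kf(\xi_k+\eta_k)$.
By \eqref{eq:eta} and uniform integrability,
$\max_k\|f(\xi_k+\eta_k)-f(\xi_k)\|_1\to0$. Lemma~\ref{lem:lln} gives
convergence in $L^1$. Finally, $|V(f)|^{s/p}\le K\delta\sum_k(1+|\xi_k|^s)$ is
uniformly integrable.
\end{proof}

\section{Decomposition of a functional of one sampling interval}
\label{sec:dec}
For $h\in(0,1]$, let $\fH_h$ be the closed span of $\{y^h_t:t\in[0,1]\}$ in
$L^2(\R)$. Let $\cL_h$ be the space of square-integrable functions of
$(Y^h_t)_{t\in[0,1]}$. Put $g_h(v)=\sigma^{-1}h^{H-3/2}g(v/h)$. The next
lemma says that all elements of $\fH_h$ are nearly proportional in the remote
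past. It is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
There is a unique $\ell\in\fH_h$ such that
$\langle\ell,y^h_t\rangle=\sigma h^{D/2}$ for all $t\in[0,1]$, and
$\|\ell\|\le K$. For every $y\in\fH_h$ and almost every $v\ge1$,
\[
|y(-v)|\le Kv^{H-3/2}\|y\|,\qquad
|y(-v)-\langle\ell,y\rangle g_h(v)|\le Kv^{H-5/2}\|y\|.
\]
If $H=1/2$, then also $|y(-v)|\le Kv^{-2}\|y\|$.
\end{lemma}

For $F=\sum_qI_q(F^{(q)})\in\cL_h$ define
\[
a_q(F)=\langle F^{(q)},\ell^{\otimes q}\rangle
=\frac1{q!}\E\bigl[F\,I_q(\ell^{\otimes q})\bigr].
\]
Thus $a_0(F)=\E F$. By the Cameron--Martin formula, $\sum_qa_q(F)\mu^q$ is the
mean of $F$ after $Y^h$ is shifted by the constant $\mu\sigma h^{D/2}$.
H\"older's inequality gives
\begin{equation}\label{eq:aq}
|a_q(F)|\le K_{q,s}\|F\|_s\qquad\text{for every }s>1 .
\end{equation}

Integrating the equation for $Y^h$ gives
$\sigma B^H_t=h^H(Y^h_t-Y^h_0)+h^{H-1}\int_0^tY^h_vdv$. Hence, for
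$t\in[0,1]$, the kernel of $B^H_t$ lies in $\fH_h$, and its inner product with
$\ell$ is $t$. Consequently, a square-integrable function $F$ of
$(B^H_t)_{t\in[0,1]}$ belongs to every $\cL_h$, and $a_q(F)$ does not depend
on $h$. In particular $a_q(\zeta^{(q)})=1$.

Let $Q=\lfloor1/D\rfloor$ if $H>1/2$, and $Q=0$ otherwise.

\begin{proposition}\label{prop:dec}
There are $K$ and $c\in(0,1/2)$, depending only on $H$, such that for all
$h\in(0,1]$ and $F\in\cL_h$ the variable
$\tilde F=F-\E F-\sum_{q=1}^Qa_q(F)\zeta^{(q)}$ satisfies
\begin{equation}\label{eq:proj}
\|\cP_{-n}\tilde F\|_2\le K(1+n)^{-1-c}\|F\|_2,\qquad n\ge0.
\end{equation}
Put $d=\sum_{n\ge0}\cP_0(\tilde F\circ\vartheta^n)$ and $e=\tilde F-d$. Then
$d$ is $\cF_1$-measurable, $\E[d|\cF_0]=0$, and
\begin{equation}\label{eq:de}
\|d\|_2\le K\|F\|_2,\qquad
\Bigl\|\sum_{k=0}^{n-1}e_k\Bigr\|_2\le Kn^{1/2-c}\|F\|_2 .
\end{equation}
\end{proposition}
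\begin{proof}
By \eqref{eq:aq}, $\|\tilde F\|_2\le K\|F\|_2$, so it suffices to prove
\eqref{eq:proj} for large $n$. Let $A_n,B_n:\fH_h\to L^2(\R)$ be the
restrictions to $(-\infty,-n]$ and to $(-n-1,-n]$. Lemma~\ref{lem:kernel}
gives
\[
\|A_n\|\le Kn^{-D/2},\qquad\|B_n\|\le Kn^{-(1+D)/2}.
\]
For $H=1/2$ these bounds hold with $3$ in place of $D$, and we use that value
in this proof. In all cases $(Q+1)D>1$.

The projection $\cP_{-n-1}$ restricts a kernel to the set where its largest
argument lies in $(-n-1,-n]$. By symmetry of the kernel,
\[
\|\cP_{-n-1}I_q(\tilde F^{(q)})\|_2^2
\le q\cdot q!\,\|(B_n\otimes A_n^{\otimes(q-1)})\tilde F^{(q)}\|^2 .
\]
If $q>Q$ and $n$ is so large that $\|A_n\|\le1/2$, then
\[
\sqrt q\,\|B_n\|\|A_n\|^{q-1}\le\sqrt q\,2^{Q+1-q}\|B_n\|\|A_n\|^Q
\le Kn^{-(1+(Q+1)D)/2},
\]
uniformly in $q$.

If $1\le q\le Q$, then $\tilde F^{(q)}\perp\ell^{\otimes q}$. Write
$A_n=A_n^0+A_n^1$ and $B_n=B_n^0+B_n^1$, where $A_n^0y$ and $B_n^0y$ are the
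corresponding restrictions of $\langle\ell,y\rangle g_h(-\cdot)$. By
Lemma~\ref{lem:kernel}, $A_n^1$ and $B_n^1$ obey the bounds for $A_n$ and
$B_n$ with an extra factor $n^{-1}$. Expand the tensor product. The term
$B_n^0\otimes(A_n^0)^{\otimes(q-1)}$ annihilates $\tilde F^{(q)}$, and every
other term has norm at most $Kn^{-3/2}$.

Since $\cP_{-n-1}$ preserves each chaos, summing over $q$ proves
\eqref{eq:proj} with $c=\frac14\wedge\frac{(Q+1)D-1}2$.

The assertions about $d$ follow at once. For the bound on $e$, let
$\pi_i=\|\cP_{-i}\tilde F\|_2$. Since
$\tilde F\circ\vartheta^k=\sum_{j\le k}\cP_j(\tilde F\circ\vartheta^k)$,
\[
\sum_{k=0}^{n-1}e\circ\vartheta^k
=\sum_{j<0}\sum_{k=0}^{n-1}\cP_j(\tilde F\circ\vartheta^k)
-\sum_{j=0}^{n-1}\sum_{k\ge n}\cP_j(\tilde F\circ\vartheta^k).
\]
The ranges of the $\cP_j$ are orthogonal, so the squared norm is at most
\[
\sum_{i\ge1}\Bigl(\sum_{k=0}^{n-1}\pi_{i+k}\Bigr)^2
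+\sum_{i=1}^n\Bigl(\sum_{k\ge i}\pi_k\Bigr)^2
\le K\|F\|_2^2\Bigl(\sum_{i\le n}i^{-2c}+n^2\sum_{i>n}i^{-2-2c}\Bigr).
\]
This is at most $Kn^{1-2c}\|F\|_2^2$.
\end{proof}

\subsection*{Weighted sums}
For weights $w_k$ and $F\in\cL_h$, the proposition gives the identity
\begin{equation}\label{eq:ident}
\delta\sum_kw_k(F_k-\E F)=\sqrt\delta\,U_0+\sum_{q=1}^Qa_q(F)\delta^{qD/2}U_q,
\end{equation}
where
\[
U_0=\sqrt\delta\sum_kw_k(d_k+e_k),\qquad
U_q=\delta^{1-qD/2}\sum_kw_k\zeta^{(q)}_k\quad(1\le q\le Q).
\]
We estimate these sums with the following discrete Young inequality, proved in
Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:young}
Let $(S_k)$ be stationary with $\|\sum_{k=0}^{n-1}S_k\|_2\le\Lambda(n)$, where
$\Lambda$ is nondecreasing. For $0\le i<i+n\le N$,
\[
\Bigl\|\sum_{k=i}^{i+n-1}(w_k-w_i)S_k\Bigr\|_1
\le Kn\sum_{j\ge0:\,2^j<n}2^{-j}(2^j\delta)^{H'}\Lambda(2^j).
\]
\end{lemma}

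Taking $S_k=e_k$ gives
\begin{equation}\label{eq:we}
\Bigl\|\sqrt\delta\sum_kw_ke_k\Bigr\|_1\le K\delta^c\|F\|_2
+K\sum_{2^j<N}(2^j\delta)^{H'-1/2}
\bigl(2^{-cj}\|F\|_2\wedge2^{j/2}\|e\|_2\bigr).
\end{equation}
The variables $w_kd_k$ are orthogonal. Using also \eqref{eq:zeta} and
$H'\ge1/2$, we obtain
\begin{equation}\label{eq:Ubound}
\|U_0\|_1\le K\|F\|_2,\qquad
\|U_q\|_1\le\begin{cases}K,&0<qD<1,\\K|\log\delta|^{3/2},&qD=1.\end{cases}
\end{equation}

\section{Asymptotic Distribution}\label{sec:dist}
We first give the expansion for a general power variation, and then compute
its coefficients for the quadratic variation in each regime. Integrals against
$Z^{(q)}$ are Young integrals, which exist because $H'+1-qD/2>1$.

\subsection{Power variations}
\begin{theorem}\label{thm:main}
Let $f\in C^1(\R^J)$ be even and of degree $p>1$, and let
$G\in L^{2p}(\gamma)$. Put $a_q=a_q(f(\xi))$. Let $U_0,\dots,U_Q$ be as in
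\eqref{eq:ident}, with $F=f(\xi)$ and $w_k=\varphi(x^\eps_{k\delta})^p$. Then
\begin{equation}\label{eq:main}
V(f)-a_0\int_0^1\varphi(x^\eps_t)^pdt
=\sqrt\delta\,U_0+\sum_{q=1}^Qa_q\delta^{qD/2}U_q+\delta^{1-H'}U_b ,
\end{equation}
and the following statements hold.
\begin{enumerate}
\item[(a)] For a constant $\varsigma\ge0$, jointly with
$x^\eps\Rightarrow\bar x$ in $C[0,1]$ and jointly over $1\le q<1/D$,
\[
U_0\Rightarrow\varsigma\int_0^1\varphi(\bar x_t)^pd\tilde W_t,\qquad
U_q\Rightarrow\int_0^1\varphi(\bar x_t)^pdZ^{(q)}_t .
\]
A term with $qD=1$, if present, obeys \eqref{eq:Ubound}.
\item[(b)] $U_b-\E[\nabla f(\bX)\cdot\bt]
\int_0^1(\varphi^{p-1}\bar b)(x^\eps_t)dt\to0$ in $L^1$. If $b\equiv0$, then
also $\|U_b\|_1\le K\delta^{2H'-1}$.
\item[(c)] In the Wiener regime, $\varsigma^2=\operatorname{Var}f(\bX)$,
$a_q\to0$ for $1\le q\le Q$, and $U_b\to0$ in $L^1$.
\item[(d)] In the Hermite regime, $U_q$ converges in $L^1$ for $1\le q<1/D$,
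and $\varsigma$ is the $L^2$ norm of the martingale part $d$ of $f(\bX)$.
Moreover $|a_q-a_q(f(\bX))|\le K\sqrt\tau$ for $0\le q\le Q$, and
$a_q(f(\bX))=0$ for odd $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $F^*=f(\xi^*)$ and $\omega=\varphi(\psi)^p$. By Lemma~\ref{lem:driver},
$\|F-F^*\|_2\to0$ and $(F^*)^2$ is uniformly integrable. In Steps 1 and 2 we
find a martingale difference $d^*$ with uniformly integrable square such that
$\|d-d^*\|_2\to0$, and we identify the limit of
$\mathcal M_t=\sqrt\delta\sum_{0\le k<Nt}d^*_k$.

\medskip\noindent\textbf{Step 1: the Hermite regime.}
Here $F^*=f(\bX)$ is a function of $(B^H_t)_{t\in[0,1]}$. So it lies in
$\cL_h$, and its martingale part $d^*$ does not depend on $h$. By linearity
and \eqref{eq:de}, $\|d-d^*\|_2\to0$.

Since $f$ is even, $F^*$ is invariant under $W\mapsto-W$. Hence $F^*$ and
$d^*$ have only even chaoses. It follows that $a_q(F^*)=0$ for odd $q$ and
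that $\E[d^*W_1]=0$. Apply the central limit theorem for stationary ergodic
martingale differences to $((d^*,W_1)\circ\vartheta^k)_{k\in\mathbb Z}$. It
gives $(\mathcal M,W)\Rightarrow(\varsigma\tilde W,W)$ in finite-dimensional
distributions, with $\varsigma=\|d^*\|_2$.

Let $1/s=1/2+(p-1)/(2p)<1$. Then
\[
\|F-F^*\|_s\le K\|\xi-\xi^*\|_2\bigl\||\xi|+|\xi^*|\bigr\|_{2p}^{p-1}
\le K\sqrt\tau ,
\]
and \eqref{eq:aq} gives the bound on $a_q$ in (d).

\medskip\noindent\textbf{Step 2: the Wiener regime.}
Put $d^*=F^*-\E F^*$. The $d^*_k$ are independent. For fixed $n$, project
$\sum_{k<n}(F_k-\E F-\tilde F_k)$ on the $q$-th chaos, $1\le q\le Q$. By
\eqref{eq:de},
\[
|a_q|\,\Bigl\|\sum_{k=0}^{n-1}\zeta^{(q)}_k\Bigr\|_2
\le K\sqrt n+n\|F-F^*\|_2 .
\]
Let $h\to0$ and then $n\to\infty$. By \eqref{eq:zeta}, $a_q\to0$. Therefore
$\|\tilde F-d^*\|_2\to0$. As $\cP_{-n}d^*=0$ for $n\ge1$, \eqref{eq:proj}
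gives
\[
\|d-d^*\|_2\le\sum_{n\ge0}
\bigl(\|\tilde F-d^*\|_2\wedge K(1+n)^{-1-c}\bigr)\longrightarrow0 .
\]
In particular $\|e\|_2\to0$.

The same argument applies to the functional $X^h_1$, whose coefficients
$a_0,\dots,a_Q$ vanish because $m>Q$. With $X^*=\E[X^h_1|\cF_{0,1}]$ and
\eqref{eq:de}, it gives
$X^\eps_t-\sqrt\delta\sum_{0\le k<Nt}X^*_k\to0$ in $L^2$.

The vectors $(X^*,d^*,W_1)_k$ are independent and identically distributed,
with uniformly integrable squares. Lindeberg's theorem thus applies once their
covariances converge. We have $\E(X^*)^2\to C$,
$\E(d^*)^2\to\operatorname{Var}f(\bX)=:\varsigma^2$, and
$\E[X^*d^*]\to\E[X_1f(\bX)]=0$ by parity. Hence
$(X^\eps,\mathcal M)\Rightarrow(X,\varsigma\tilde W)$ in finite-dimensional
distributions. This is all we need if $H\le1/2$, since then $Q=0$.

If $H>1/2$, then $m\ge2$, so $\E[X^*W_1]=0$. Thus
$(X^\eps,W)\Rightarrow(X,W)$ with independent components. This statement does
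not involve $\delta$, so it also holds with $h$ in place of $\eps$. It follows
that $\E[d^*W_1]\to0$, and so
$(X^\eps,\mathcal M,W)\Rightarrow(X,\varsigma\tilde W,W)$. Negative times of
$W$ may be included, as they are independent of the vectors above for
$k\ge0$.

\medskip\noindent\textbf{Step 3: the weights.}
Any function of $W$ is a limit in probability of continuous functions of
finitely many values of $W$. Hence, for $H>1/2$, the convergences in Steps 1
and 2 hold jointly with the variables $Z^{(q)}_t$. By tightness of $X^\eps$
and Lemma~\ref{lem:avg}, they also hold jointly with
$u^\eps\Rightarrow\bar u$ in $C[0,1]$.

The right side of \eqref{eq:we} tends to zero by dominated convergence in $j$.
Indeed, $H'>1/2$ in the Hermite regime, and $\|e\|_2\to0$ in the Wiener
regime. By orthogonality of martingale differences,
$U_0=\sqrt\delta\sum_kw_kd^*_k+o_{L^1}(1)$.

Freeze the weights at level $M$. The mean square change in the last sum is at
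most
\[
KA^2M^{-2H'}+K\E[(d^*)^2;|d^*|>A]\qquad\text{for every }A>0.
\]
By Lemma~\ref{lem:young} and \eqref{eq:zeta}, the change in $U_q$ is at most
$KM^{-(H'-qD/2)}$ in $L^1$ when $qD<1$. For fixed $M$, by \eqref{eq:zetalim},
the frozen sums converge jointly to the Riemann sums of mesh $1/M$ of the
integrals in (a). Letting $M\to\infty$ and then $A\to\infty$ proves (a).

In the Hermite regime $u^\eps\to\bar u$ in probability, so the frozen version
of $U_q$ converges in $L^1$. The freezing bound then shows that the Riemann
sums are Cauchy in $L^1$ and that $U_q$ converges in $L^1$.

\medskip\noindent\textbf{Step 4: the nonlinear terms.}
By \eqref{eq:ident}, the identity \eqref{eq:main} holds with
\begin{equation}\label{eq:Ub}
U_b=\delta\sum_kw_k\,\delta^{H'-1}\bigl(f(\xi_k+\eta_k)-f(\xi_k)\bigr)
+a_0\delta^{H'-1}\Bigl(\delta\sum_kw_k-\int_0^1\omega(u^\eps_t)dt\Bigr).
\end{equation}
Consider
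\[
\delta^{H'-1}\bigl(f(\xi_k+\eta_k)-f(\xi_k)\bigr)
-\nabla f(\xi_k)\cdot\Bigl(\bar\beta(u^\eps_{k\delta})\bt
+\tfrac12\delta^{2H'-1}\varphi'(x^\eps_{k\delta})\xi_k^2\Bigr).
\]
This tends to zero in probability, uniformly in $k$, by \eqref{eq:taylor},
Lemma~\ref{lem:avg} and the continuity of $\nabla f$. By \eqref{eq:eta} it is
bounded by $K(1+|\xi_k|)^{p+1}$, which is uniformly integrable since
$p+1\le2p$. So it tends to zero in $L^1$, uniformly in $k$.

Now apply Lemma~\ref{lem:lln} to $\Phi(z)=\nabla f(z)\cdot\bt$ and to
$\Phi(z)=\nabla f(z)\cdot z^2$. Both functions are odd, so in the Wiener
regime both limits vanish. In the Hermite regime the second is multiplied by
$\delta^{2H'-1}\to0$. Thus the first term of \eqref{eq:Ub} has the behaviour
stated in (b) and (c). If $b\equiv0$, then
$|\eta_k|\le K\delta^{H'}|\xi_k|^2$ and this term is
$O_{L^1}(\delta^{2H'-1})$.

The second term of \eqref{eq:Ub} is $O_{L^1}(\delta^{2H'-1})$ by \eqref{eq:u},
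which suffices in the Hermite regime. In the Wiener regime, since
$\omega\in C_b^2$,
\[
\delta^{-1/2}\Bigl(\int_0^1\omega(u^\eps_t)dt-\delta\sum_kw_k\Bigr)
=\int_0^1\delta\sum_k\omega'(u^\eps_{k\delta})(X^h_t)_k\,dt
+O_{L^1}(\sqrt\delta).
\]
The integrand is bounded in $L^1$. For each $t$ it tends to zero in $L^1$, by
Lemma~\ref{lem:lln} with $t$ among the $t_j$. Dominated convergence finishes
the proof.
\end{proof}

\begin{corollary}\label{cor:power}
Under the assumptions of Theorem~\ref{thm:main}, let $\cE_f$ be the left side
of \eqref{eq:main}.
\begin{enumerate}
\item[(a)] In the Hermite regime with $m\ge2$ and $\tau=o(\delta^D)$,
$\delta^{-D}\cE_f$ converges in $L^1$ to
\[
a_2(f(\bX))\int_0^1\varphi(\bar x_t)^pdZ^{(2)}_t
+\mathbf 1_{m=2}\,\E[\nabla f(\bX)\cdot\bt]
\int_0^1(\varphi^{p-1}\bar b)(\bar x_t)dt .
\]
If $\tau=o(\delta^{2D})$, the centring $a_0$ may be replaced by $\E f(\bX)$.
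\item[(b)] In the Wiener regime,
$\sqrt N\cE_f\Rightarrow\varsigma\int_0^1\varphi(\bar x_t)^pd\tilde W_t$ in
each of these cases:
\begin{itemize}
\item $H\le1/2$;
\item $H<3/4$, and $G$ is even or odd;
\item $H>1/2$, $G$ is absolutely continuous with $G'\in L^2(\gamma)$, and
$\delta\sim\eps^\alpha$ with $0<\alpha<\theta'/(\theta'+1-D)$, where
$\theta'=D\wedge(mD-1)$.
\end{itemize}
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) we have $D<1/2$, $1-H'=mD/2$ and
$|a_1|\delta^{D/2}\le K\sqrt{\tau\delta^D}=o(\delta^D)$. The terms with $q=0$
and $q\ge3$ are negligible by \eqref{eq:Ubound}. Parts (b) and (d) of the
theorem give the claims.

In the first case of (b), $Q=0$. In the second, $Q\le1$ and $a_1=0$ by parity.
In the third, let $\partial_\ell$ be the Malliavin derivative in the direction
$\ell$. Integration by parts gives
\[
q!\,a_q=\E\bigl[\nabla f(\xi)\cdot\partial_\ell\xi\;
I_{q-1}(\ell^{\otimes(q-1)})\bigr],\qquad
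\partial_\ell X^h_t=\sigma h^{(D-1)/2}\int_0^tG'(Y^h_v)dv .
\]
Here $\nabla f(\xi)$ is bounded in $L^{2p/(p-1)}$ and $G'$ has rank $m-1$. So
$a_q^2\le Kh^D\int_0^{1/h}\rho^{m-1}\le Kh^{\theta'}(1+|\log h|)$. The
condition on $\alpha$ says that $h^{\theta'}\delta^{D-1}$ decays like a
positive power of $\eps$. Now use \eqref{eq:Ubound}.
\end{proof}

We turn to the quadratic variation, so $J=1$ and $f(z)=z^2$. For $v\ne0$ put
\begin{equation}\label{eq:Rq}
R_q(v)=\sum_{j\ge0}j!\,\rho(v)^j\sum_{i+i'=q}
\binom{j+i}{i}\binom{j+i'}{i'}c_{j+i}\,c_{j+i'} ,
\end{equation}
where $c_i=0$ for $i<m$. For $q=0$ this agrees with the earlier definition.

\begin{lemma}\label{lem:Rq}
Let $G\in L^4(\gamma)$ and $0\le q\le Q$. For $t\in[0,1]$,
\begin{equation}\label{eq:aqQV}
a_q\bigl((X^h_t)^2\bigr)=\sigma^qh^{qD/2+2H'-1}\int_\R(t-h|v|)_+R_q(v)\,dv .
\end{equation}
In the Wiener regime, $|R_q|\le K|\rho|^{m-\lfloor q/2\rfloor}$.
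\end{lemma}
\begin{proof}
Since $|c_i|\le\|G\|_2/\sqrt{i!}$, the coefficient of $\rho^j$ in
\eqref{eq:Rq} is at most $K(1+j)^{q/2}\|G\|_2^2$. Also
$\sup_{|v|\ge v_0}|\rho(v)|<1$ for each $v_0>0$. For polynomial $G$ and
distinct $t,t'\in[0,1]$, the product formula gives
\[
a_q\bigl(G(Y^h_t)G(Y^h_{t'})\bigr)=\sigma^qh^{qD/2}R_q((t-t')/h).
\]
Both sides are continuous in $G\in L^4(\gamma)$, so the identity extends to
such $G$. Integrating it gives \eqref{eq:aqQV}.

Only indices $j\ge m-\lfloor q/2\rfloor$ contribute to \eqref{eq:Rq}. This
proves the bound for $|v|\ge1$. For $q=0$ the bound is immediate for all $v$.
For $q\ge1$ and $|v|\le1$, the last identity with $h=1$ and \eqref{eq:aq} show
that $R_q$ is bounded, while $\rho$ is bounded below because $H>1/2$.
\end{proof}

\subsection{Quadratic variation: Hermite regime}
Let $r_\delta=\delta^D$ if $H>3/4$, $r_\delta=\sqrt{\delta|\log\delta|}$ if
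$H=3/4$, and $r_\delta=\sqrt\delta$ if $H<3/4$.

\begin{theorem}\label{thm:her}
Let $G\in L^2(\gamma)$ and $mD<1$. If $m=1$, let $b\equiv0$. Suppose that
$\tau=o(r_\delta)$.
\begin{enumerate}
\item[(a)] If $H>3/4$, then
\[
\delta^{-D}\cE\xrightarrow{\ L^1\ }
a_\star\int_0^1\varphi(\bar x_t)^2dZ^{(2)}_t,\qquad
a_\star=\frac{2\sigma^2\,m\,m!\,c_m^2\,\kappa^{m-1}}{(1-(m-1)D)(2-(m-1)D)}.
\]
In the additive case with $G\in L^4(\gamma)$, the convergence holds in $L^2$.
\item[(b)] If $H\le3/4$, which forces $m=1$, then jointly with $x^\eps$,
\[
r_\delta^{-1}\cE\Rightarrow
C\varsigma_H\int_0^1\varphi(\bar x_t)^2d\tilde W_t,
\]
where $\varsigma_H^2=2\sum_{k\in\mathbb Z}\rho_B(k)^2$ for $H<3/4$, and
$\varsigma_{3/4}=3/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\delta\sim\eps^\alpha$, the condition in (a) is
$\alpha<\theta/(\theta+D)$. If $m'D\ge1$, and in particular if $G=c_mH_m$,
this is \eqref{eq:AM}. So (a) contains \cite[Theorem~6.1]{AM}, and
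$a_\star\|Z^{(2)}_1\|_2$ is the constant found there. If $m'D<1$ the range is
smaller, and this cannot be avoided. In the additive case, convergence in
$L^1$ forces $\E\cE=o(\delta^D)$. Hence $\tau=o(\delta^D)$ is necessary for
(a) whenever the two-sided bound of Lemma~\ref{lem:driver}(c) applies.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:her}]
The variable $\xi^2$ need not be square-integrable, so we reduce to
$(\xi^*)^2=X_1^2$. Put $\xi'=\xi-\xi^*$ and $w_k=\varphi(x^\eps_{k\delta})^2$.
Recall that $\E\xi'^2\le K\tau$ and that $\xi^*$ has all moments. Note also
that $\delta^{H'}=o(r_\delta)$ and $\delta^D\le r_\delta$ for small $\delta$.

\medskip\noindent\textbf{Step 1.}
By \eqref{eq:taylor},
\[
|(\xi_k+\eta_k)^2-z_k^2|\le K\bigl(z_k^2\wedge\delta^{H'}|z_k|^3\bigr)
\le K\bigl(\xi_k'^2+\delta^{H'}(1+|\xi^*_k|)^3\bigr).
\]
For the second inequality, use $|z_k|\le K(|\xi'_k|\vee(1+|\xi^*_k|))$. The
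expectation of the right side is $O(\tau+\delta^{H'})=o(r_\delta)$.

Next, $z_k^2-\xi_k^2=2\delta^{mD/2}\xi_k\bb_k+O(\delta^{mD})$, and this
difference vanishes if $m=1$. By Lemmas~\ref{lem:avg} and~\ref{lem:lln},
$\delta\sum_kw_k\xi_k\bb_k\to0$ in $L^1$. For $m\ge2$ we have
$\delta^{mD/2}\le\delta^D$. Hence
$C_{\eps,\delta}=\delta\sum_kw_k\xi_k^2+o_{L^1}(r_\delta)$.

\medskip\noindent\textbf{Step 2.}
Write $\xi^2=(\xi^*)^2+2\xi^*\xi'+\xi'^2$. The last term contributes
$O_{L^1}(\tau)$. Taking expectations and using Lemma~\ref{lem:driver}(c) gives
$|\E\xi^*\xi'|\le K\tau$. Put
\[
F=\xi^*\xi'\,\mathbf 1\{|\xi^*|\le\delta^{-(1-D)/2}\}\in\cL_h .
\]
By H\"older's inequality,
\[
\|\xi^*\xi'-F\|_1\le K\delta,\qquad\|F\|_{3/2}\le K\sqrt\tau,\qquad
\|F\|_2\le K\delta^{-(1-D)/2}\sqrt\tau .
\]
By \eqref{eq:ident}, \eqref{eq:aq} and \eqref{eq:Ubound},
\[
\Bigl\|\delta\sum_kw_k(F_k-\E F)\Bigr\|_1
\le K\delta^{D/2}\|F\|_{3/2}+K\sqrt\delta\,\|F\|_2
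\le K\sqrt{\tau\delta^D}=o(r_\delta).
\]
Moreover $|\E F|\le K(\tau+\delta)$, and
$\delta\sum_kw_k-\int_0^1\varphi(x^\eps_t)^2dt=O_{L^1}(\delta^{H'})$. We
conclude that
\[
\cE=\delta\sum_kw_k\bigl((X_1^2)_k-C\bigr)+o_{L^1}(r_\delta).
\]

\medskip\noindent\textbf{Step 3.}
Apply \eqref{eq:ident} to the fixed functional $X_1^2$. Steps 1 and 3 of the
proof of Theorem~\ref{thm:main} apply with $F=F^*=X_1^2$, and for this choice
they use only $G\in L^2(\gamma)$. We have $a_1(X_1^2)=0$.

If $H>3/4$, the term $q=2$ dominates. This proves the $L^1$ convergence in
(a), with constant $a_2(X_1^2)$. To compute the constant we may take
$G=c_mH_m$, for which $R_2=m\,m!\,c_m^2\rho^{m-1}$. Letting $h\to0$ in
\eqref{eq:aqQV} and using Theorem~\ref{thm:main}(d) gives
\[
a_2(X_1^2)=\sigma^2m\,m!\,c_m^2\kappa^{m-1}
\int_{-1}^1(1-|v|)|v|^{-(m-1)D}dv=a_\star .
\]

If $H\le3/4$, then $X_1^2-C=C\zeta^{(2)}$. For $H<3/4$ we have $Q=1$, so only
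$U_0$ remains. By \eqref{eq:de},
$\varsigma^2=\lim_nn^{-1}\|C\sum_{k<n}\zeta^{(2)}_k\|_2^2=C^2\varsigma_H^2$.

For $H=3/4$ we use the classical fact that
$(N\log N)^{-1/2}\sum_{0\le k<Nt}\zeta^{(2)}_k$ converges in
finite-dimensional distributions to $\frac34\tilde W_t$ \cite{BM,NNT}. The
convergence is joint with $W$ by the Peccati--Tudor theorem \cite{NP}. By
Lemma~\ref{lem:young} with $\Lambda(n)=K\sqrt{n\log N}$, freezing changes the
normalized weighted sum by at most $KM^{-1/4}$ in $L^1$. This proves (b).

\medskip\noindent\textbf{Step 4.}
In the additive case with $G\in L^4(\gamma)$, apply \eqref{eq:ident} directly
to $F=\xi^2$ with $w_k=1$. By \eqref{eq:de} and \eqref{eq:zeta}, the bounds
\eqref{eq:Ubound} now hold in $L^2$. By \eqref{eq:zetalim},
$U_2\to Z^{(2)}_1$ in $L^2$. Since $|a_0-C|\le K\tau$, $|a_1|\le K\sqrt\tau$
and $a_2\to a_\star$, convergence in $L^2$ follows.
\end{proof}

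\subsection{Quadratic variation: Wiener regime}
For $1\le q\le Q$ put
\[
\Sigma_q=\sigma^q\int_\R R_q(v)\,dv\quad\text{if }(m-\lfloor q/2\rfloor)D>1,
\qquad\Sigma_q=0\quad\text{otherwise}.
\]
Let $q_*$ be the least $q$ with $1\le q<1/D$ and $\Sigma_q\ne0$, and put
$\nu=\eps^{q_*D/2}$. If there is no such $q$, put $q_*=\infty$ and $\nu=0$,
and omit the terms containing $\nu$.

\begin{theorem}\label{thm:wie}
In the Wiener regime, let $G\in L^4(\gamma)$. With $U_q$ as in
Theorem~\ref{thm:main},
\begin{equation}\label{eq:wie}
\cE=\bigl(\E(X^h_1)^2-C\bigr)\int_0^1\varphi(x^\eps_t)^2dt
+\sqrt\delta\,U_0+\nu\,\Sigma_{q_*}U_{q_*}+o_{L^1}(\tau+\sqrt\delta+\nu).
\end{equation}
The following convergences hold jointly with $x^\eps\Rightarrow\bar x$.
\begin{enumerate}
\item[(a)] If $\tau+\nu=o(\sqrt\delta)$, then
$\sqrt N\,\cE\Rightarrow\sqrt2\,C\int_0^1\varphi(\bar x_t)^2d\tilde W_t$. For
$H\ge1/2$ this condition is also necessary.
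\item[(b)] If $\tau+\sqrt\delta=o(\nu)$, then
$\nu^{-1}\cE\Rightarrow
\Sigma_{q_*}\int_0^1\varphi(\bar x_t)^2dZ^{(q_*)}_t$, where $Z^{(q_*)}$ is
independent of $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $H\le1/2$, \eqref{eq:wie} is Theorem~\ref{thm:main}. Let $H>1/2$,
$1\le q\le Q$ and $n=m-\lfloor q/2\rfloor$. We claim that
\begin{equation}\label{eq:claim}
|a_q-\Sigma_qh^{qD/2}|\le K\tau(1+|\log h|).
\end{equation}
We use Lemma~\ref{lem:Rq}, the bound $h^{qD/2+nD-1}\le h^{mD-1}\le K\tau$, and
\begin{equation}\label{eq:absorb}
h^{qD/2}\rho(v)^n\le K\rho(v)^m\qquad\text{for }|v|\le1/h.
\end{equation}
If $nD>1$, the left side of \eqref{eq:claim} is at most
$Kh^{qD/2}\int_0^\infty(1\wedge hv)\rho(v)^ndv$. Splitting the integral at
$1/h$ bounds it by $K\tau+Kh^{qD/2+nD-1}\le K\tau$. If $nD\le1$, the left side
is at most
\[
Kh^{qD/2}\int_0^{1/h}\rho^n\le Kh^{qD/2+nD-1}(1+|\log h|).
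\]
This proves the claim.

Replace $a_q\delta^{qD/2}$ by $\Sigma_q\eps^{qD/2}$ in \eqref{eq:main}. By
\eqref{eq:claim} and \eqref{eq:Ubound}, the error in $L^1$ is at most
$K\tau(1+|\log h|)\delta^{D/2}$. When $|\log h|\le\delta^{-D/4}$, this is
$O(\tau\delta^{D/4})$. Otherwise it is $O(h^{\theta/2})=o(\sqrt\delta)$.

The terms with $q_*<q<1/D$ are $o_{L^1}(\nu)$. A term with $qD=1$ has norm at
most
\[
K\sqrt{h\delta}\,|\log\delta|^{3/2}
\le K(h\delta^{1/4}+\delta^{3/4})|\log\delta|^{3/2}=o(\tau+\sqrt\delta),
\]
because $h\le K\tau$. This proves \eqref{eq:wie}. Since
$\operatorname{Var}(X_1^2)=2C^2$, Theorem~\ref{thm:main} and
Lemma~\ref{lem:driver}(c) give (b) and the sufficiency in (a).

For necessity, let $H\ge1/2$ and assume the convergence in (a). Put
$r=\tau+\sqrt\delta+\nu$. Take any subsequence along which
$(\E(X_1^h)^2-C,\sqrt\delta,\nu)/r\to(\lambda_1,\lambda_2,\lambda_3)$. By
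\eqref{eq:wie}, $\cE/r$ converges in law to
\[
\lambda_1\int_0^1\varphi(\bar x)^2dt
+\lambda_2\sqrt2\,C\int_0^1\varphi(\bar x)^2d\tilde W
+\lambda_3\Sigma_{q_*}\int_0^1\varphi(\bar x)^2dZ^{(q_*)} .
\]
By assumption, it also converges in law to the middle term alone. The
processes $\bar x$, $\tilde W$ and $Z^{(q_*)}$ are independent, so
conditioning on $\bar x$ shows that the three integrals are orthogonal in
$L^2$. Each has positive norm. For the third, the conditional variance is a
positive multiple of
$\iint\varphi(\bar x_t)^2\varphi(\bar x_{t'})^2|t-t'|^{-q_*D}dt\,dt'$.
Comparing second moments gives $\lambda_1=\lambda_3=0$. By
Lemma~\ref{lem:driver}(c), this means $\tau+\nu=o(\sqrt\delta)$.
\end{proof}

\begin{remark}
For $H\ge1/2$ and $\delta\sim\eps^\alpha$ with $0<\alpha<1$, the central limit
theorem in (a) holds if and only if
\[
\alpha<\frac{2\theta}{2\theta+1}\wedge q_*D .
\]
For $G=H_m$ with $H>3/4$ and $(m-1)D>1$, we have $q_*=2$ and
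$\Sigma_2=\sigma^2m\,m!\int_\R\rho^{m-1}$. Take for instance $H=0.9$ and
$m=11$ in the additive case. The homogenized limit is a Wiener process. The
error is asymptotically normal for $\alpha<0.4$, but for $0.4<\alpha<0.8$ it
has order $\eps^{0.2}$ and a Rosenblatt limit.
\end{remark}

\section{Application to the self-similarity index}\label{sec:app}
The ratio estimator of $H'$ considered in \cite{AM} is
\[
\hat H_{\eps,\delta}=\frac12-\frac1{2\log2}\log
\frac{\sum_{k=0}^{2N-1}(x^\eps_{(k+1)\delta/2}-x^\eps_{k\delta/2})^2}
{\sum_{k=0}^{N-1}(x^\eps_{(k+1)\delta}-x^\eps_{k\delta})^2}
=H'-\frac{\log(C_{\eps,\delta/2}/C_{\eps,\delta})}{2\log2}.
\]
By Theorem~\ref{thm:cons}, it is consistent for every $G\in L^2(\gamma)$. It
requires no knowledge of $\varphi$, $b$ or $C$. In the Wiener regime its
central limit theorem needs no condition on $\nu$.

\begin{corollary}\label{cor:H}
\textup{(a)} Under the assumptions of Theorem~\ref{thm:her}(a), in
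probability,
\[
\delta^{-D}(\hat H_{\eps,\delta}-H')\longrightarrow
\frac{(1-2^{-D})a_\star}{2C\log2}\,
\frac{\int_0^1\varphi(\bar x_t)^2dZ^{(2)}_t}{\int_0^1\varphi(\bar x_t)^2dt}.
\]
\textup{(b)} In the Wiener regime, if $G\in L^4(\gamma)$ and
$\tau=o(\sqrt\delta)$, then
\[
\sqrt N\bigl(\hat H_{\eps,\delta}-\tfrac12\bigr)\Rightarrow\frac1{2\log2}\,
\frac{\int_0^1\varphi(\bar x_t)^2d\tilde W_t}{\int_0^1\varphi(\bar x_t)^2dt}.
\]
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:her}(a) with steps $\delta$ and $\delta/2$,
and expand the logarithm. Doubling $h$ changes $\tau$ by a bounded factor.

For (b), take $\bt=(\frac12,1)$ and $f(z)=z_2^2-z_1^2-(z_2-z_1)^2$. Then
$C_{\eps,\delta/2}=C_{\eps,\delta}-V(f)$ and $\operatorname{Var}f(\bX)=C^2$.
The proof of Lemma~\ref{lem:Rq} gives
\[
a_q(f(\xi))=\sigma^qh^{qD/2}\int_\R
\bigl((1-h|v|)_+-(1-2h|v|)_+\bigr)R_q(v)\,dv .
\]
The factor in front of $R_q$ lies between $0$ and
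$h|v|\mathbf 1_{|v|\le1/h}$. By Lemma~\ref{lem:Rq} and \eqref{eq:absorb},
$|a_q(f(\xi))|\le K\tau$ for $0\le q\le Q$. Theorem~\ref{thm:main} now gives
$\sqrt N\,V(f)\Rightarrow C\int_0^1\varphi(\bar x)^2d\tilde W$, jointly with
$x^\eps$. Conclude by Theorem~\ref{thm:cons}.
\end{proof}

\begin{remark}
These limits can be studentized as for semimartingales \cite{JP}. In the
Wiener regime, Theorem~\ref{thm:cons} with $s=p=4$ gives
$V(z^4)-3C^2\int_0^1\varphi(x^\eps_t)^4dt\to0$. So, under the condition of
Theorem~\ref{thm:wie}(a),
$\sqrt N\,\cE/\sqrt{2V(z^4)/3}\Rightarrow\mathcal N(0,1)$.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:driver}}\label{app:driver}
\noindent\textbf{Part (a).}
We recall the argument of \cite[Sections 2.1 and 3]{CNN}. The variable
$G(Y^1_t)$ is the $m$-th divergence of $G_m(Y^1_t)(y^1_t)^{\otimes m}$. Here
$G_m=\sum_qc_qH_{q-m}$ satisfies $\|G_m^{(j)}\|_s\le K\|G\|_s$ for
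$0\le j\le m$. Meyer's inequality, followed by Minkowski's inequality in
$L^{s/2}$, gives
\[
\Bigl\|\int_0^TG(Y^1_t)dt\Bigr\|_s^2
\le K\|G\|_s^2\int_0^T\!\!\int_0^T|\rho(t-t')|^mdt\,dt'
\le K\|G\|_s^2\,T^{2H'} .
\]
Rescaling gives the moment bound, for all functions of rank at least $m$.

Polynomials are dense in $L^s(\gamma)$. After removing the first $m$ Hermite
coefficients of the approximants, we see that $G$ is an $L^s$ limit of
polynomials of rank at least $m$. For such polynomials all moments of $X^h_t$
are bounded in $h$. Hence $|\xi|^s$ is uniformly integrable. So is
$|\xi^*|^s$, by Jensen's inequality in the Wiener regime and trivially in the
Hermite regime. It therefore suffices to prove (b) for $s=2$.

\medskip\noindent\textbf{Part (b), Hermite regime.}
We have $g(v)=\sigma\int_0^\infty e^{-z}g_0(v-z)dz$, and the functions
$\sigma g_0(t-\cdot)$ have inner products $\rho_\infty(t-t')$. Therefore
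\[
\rho(v)=\frac12\int_\R e^{-|z|}\rho_\infty(v-z)dz,\qquad
\tilde\rho(v):=\langle y^1_v,\sigma g_0(-\cdot)\rangle
=\int_0^\infty e^{-z}\rho_\infty(v-z)dz .
\]
Both functions are bounded and equal $\rho_\infty(v)+O(|v|^{-D-1})$ at
infinity. As $mD<1$, the differences $\rho^m-\rho_\infty^m$ and
$\tilde\rho^m-\rho_\infty^m$ are integrable on $\R$. By scaling, the $m$-th
chaos of $X^h_t-X_t$ has second moment
\[
m!\,c_m^2h^{1-mD}\int_\R(t-h|v|)_+
(\rho^m-2\tilde\rho^m+\rho_\infty^m)(v)\,dv\le Kh^{1-mD}.
\]
The higher chaoses contribute at most $Kh^{1-mD}\int_0^{1/h}\rho^{m'}$.

\medskip\noindent\textbf{Part (b), Wiener regime.}
By (a) it is enough to treat $G=H_q$ with $q\ge m$. Put
$\rho_a(v)=\int_0^ag(z)g(z+v)dz$. Then
\[
\bigl\|X^h_t-\E[X^h_t|\cF_{0,1}]\bigr\|_2^2
\le2q!\,h\int_0^{1/h}\!\!\int_0^\infty|\rho(v)^q-\rho_a(v)^q|\,dv\,da .
\]
Both $|\rho|$ and $|\rho_a|$ are bounded by
$\bar\rho(v)=\int|g(z)g(z+v)|dz\le1$. The function $\bar\rho^m$ is integrable.
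Indeed, $\bar\rho=\rho$ if $H\ge1/2$, and $g\in L^1$ if $H<1/2$, by
\eqref{eq:gder} below. So the inner integral is bounded and tends to zero as
$a\to\infty$. Its average over $[0,1/h]$ tends to zero as well.

\medskip\noindent\textbf{Part (c).}
We have $\E(X^h_1)^2=h^{2H'-1}\int_\R(1-h|v|)_+R_0(v)dv$. In the Wiener regime
this gives
\[
\E(X^h_1)^2-C=-2\int_0^\infty(1\wedge hv)R_0(v)\,dv .
\]
Here $|R_0|\le K|\rho|^m$, and $R_0\asymp\rho^m$ if $H\ge1/2$. In the Hermite
regime,
\[
\E(X^h_1)^2-C=h^{1-mD}\int_\R(1-h|v|)_+
\bigl(R_0-m!c_m^2\rho_\infty^m\bigr)(v)\,dv .
\]
The last bracket is the sum of the integrable function
$m!c_m^2(\rho^m-\rho_\infty^m)$ and a nonnegative function comparable to
$\rho^{m'}$. The claims follow. \qed

\section{Technical Lemmas}\label{app:tech}
\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Replacing $u^\eps_v$ by $u^\eps_{k\delta}$ in $\bb_k$ costs $K\delta^{H'}$ in
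$L^2$. On $\{|u^\eps_{k\delta}|\le A\}$, the remaining error in the $j$-th
coordinate is bounded by a variable with the law of
\[
\sup_{|u|\le A}\Bigl|h\int_0^{t_j/h}
\bigl(\beta(u,Y^1_v)-\bar\beta(u)\bigr)dv\Bigr| .
\]
This is bounded, and it tends to zero by the ergodic theorem and the uniform
Lipschitz property in $u$. Since
$\mathbb P(|u^\eps_{k\delta}|>A)\le KA^{-2}$, the first claim follows.

Summing over $k$ shows that
$\sup_{t\le1}|\int_0^t(\beta(u^\eps_v,Y^\eps_v)-\bar\beta(u^\eps_v))dv|\to0$
in $L^1$. Gr\"onwall's lemma gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Put $[k]_j=i+2^j\lfloor(k-i)2^{-j}\rfloor$. Then
$w_k-w_i=\sum_{2^j<n}(w_{[k]_j}-w_{[k]_{j+1}})$. For fixed $j$, the range of
$k$ splits into at most $2n2^{-j}$ intervals of length at most $2^j$, on each
of which the $j$-th summand is constant. By \eqref{eq:u}, this summand has
$L^2$ norm at most $K(2^j\delta)^{H'}$. Apply the Cauchy--Schwarz inequality
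on each interval and sum.
\end{proof}

\section{The fOU kernel}\label{app:kernel}
By \eqref{eq:g}, $g'=-g+\sigma\tilde c(H-\frac12)v^{H-3/2}$ on $(0,\infty)$.
Differentiate this equation $j$ times and use variation of constants from
$v=1$. This gives
\begin{equation}\label{eq:gder}
|g^{(j)}(v)|\le Kv^{H-3/2-j},\qquad\text{hence}\qquad
|g_h^{(j)}(v)|\le Kv^{H-3/2-j},
\end{equation}
for $v\ge1$, $j\le3$ and $h\le1$. If $H=1/2$, then $g_h(v)=h^{-1}e^{-v/h}$, so
also $|g_h^{(j)}(v)|\le Kv^{-2}$ for $v\ge1$ and $j\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
By density it suffices to consider $y=\int y^h_t\,\mu(dt)$, where $\mu$ is a
finitely supported signed measure on $[0,1]$. The spectral density of $Y^h$ is
a fixed multiple of $h^D|\lambda|^{1-2H}/(1+h^2\lambda^2)$. Since $h\le1$,
\[
h^D\int_\R|\hat\mu(\lambda)|^2\frac{|\lambda|^{1-2H}}{1+\lambda^2}\,d\lambda
\le K\|y\|^2 .
\]
Extend $\Psi\in C^2[0,1]$ to a function supported in $[-1,2]$ with comparable
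$C^2$ norm. Since $-1<2H-1<1$,
\[
\int_\R|\hat\Psi(\lambda)|^2|\lambda|^{2H-1}(1+\lambda^2)\,d\lambda
\le K\|\Psi\|_{C^2[0,1]}^2 .
\]
Fourier inversion and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:dual}
\sigma h^{D/2}\Bigl|\int\Psi\,d\mu\Bigr|\le K\|\Psi\|_{C^2[0,1]}\|y\| .
\end{equation}
With $\Psi\equiv1$, this shows that $y\mapsto\sigma h^{D/2}\mu([0,1])$ is a
well-defined linear functional of norm at most $K$. Let $\ell$ be its Riesz
representative.

For $v\ge1$ we have $y(-v)=\sigma h^{D/2}\int g_h(v+t)\,\mu(dt)$. Apply
\eqref{eq:dual} to $\Psi(t)=g_h(v+t)$ and to $\Psi(t)=g_h(v+t)-g_h(v)$. By
\eqref{eq:gder}, their $C^2[0,1]$ norms are at most $Kv^{H-3/2}$ and
$Kv^{H-5/2}$ respectively. For $H=1/2$ the first norm is at most $Kv^{-2}$.
\end{proof}

\end{document}
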